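# Generating Core Constraints Can Take Θ(2ⁿ) Iterations on a Three-Node Power Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies core constraint generation, the standard method for computing coalition-proof auction payments, which adds one most violated core constraint per iteration. With $n$ winners it generates fewer than $2^n$ constraints, and in reported electricity market studies it needs only a handful. We show that the trivial bound cannot be improved by more than a factor of four. For every $n\ge3$, we construct a DC power flow market with three nodes, one line limit, convex bids and $O(n)$-bit data. On this market the algorithm with VCG-nearest selection, run in exact arithmetic, generates exactly $2^{n-2}$ constraints. Each is the unique most violated constraint when it is generated, and each defines a facet of the core. A second construction, for single-minded package auctions with polynomially bounded bids, forces $2^{\Omega(n)}$ iterations under every rule for selecting among the points of maximum total utility. This second bound survives inverse-polynomial perturbations of the bids and a stopping tolerance of one percent of the largest VCG utility.

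## 1 Introduction

Electricity markets are commonly run as reverse auctions, in which an operator buys power from generators subject to network constraints. The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding a dominant strategy, but it can reward collusion and shill bidding when its outcome lies outside the core [2]. Core-selecting mechanisms address this weakness [3]. A prominent one maximizes the total utility of the bidders over the core [4], and then takes the maximizer nearest to the VCG outcome [5]. Karaca, Sessa, Walton and Kamgarpour [1] extended this *bidder optimal core-selecting* (BOCS) mechanism to reverse auctions over continuous goods, see also [6].

With $n$ winners, the core is described by $2^n$ constraints. The payments are therefore computed by *core constraint generation* (CCG), which is due to Day and Raghavan [4] and is Algorithm 1 of [1]. The authors of [1] observe that it might have to generate every constraint, although their case studies take at most four iterations. This leaves room to hope for a much better guarantee, especially for convex bids on lightly constrained networks. Indeed, with increasing convex bids and no line limits, the VCG outcome is already in the core and nothing is generated [1, Theorems 2 and 5].

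We show that one line limit on the smallest meshed network is enough to make the algorithm generate a quarter of all core constraints.

To the best of our knowledge, no superpolynomial lower bound on the number of CCG iterations has been published, for either combinatorial or continuous auctions. The hardness of winner determination does not give one, since it concerns the cost of a single iteration. The work in [7] accelerates CCG experimentally. The work in [8] lists it among heuristics without guarantees, and finds an $\varepsilon$-bidder-optimal core point with $O(n\log(n/\varepsilon))$ oracle calls by a different method. The ellipsoid method also optimizes over the core with polynomially many oracle calls [9]. Our bounds are thus about CCG, and not about the payment problem itself.

The closest lower bounds concern related algorithms. CCG is a cutting-plane method in the sense of Kelley [10]. Kelley's method can take exponentially many steps on a nonpolyhedral problem when ties are broken adversarially [11, §3.3.2]. Exponential bounds are also known for the double oracle algorithm in succinctly described games, including examples without ties [12], and for Wolfe's minimum-norm-point method [13]. These examples do not transfer directly to our setting. Here all constraints have $0/1$ coefficients, the objective has unit coefficients, and the auction fixes the starting point. Moreover, a bound of order $2^n$ leaves room for only a constant number of auxiliary winners. We borrow two classical ideas. One is to lead an algorithm through all vertices of a cube by means of geometrically growing weights, as in the example of Klee and Minty [14]. The other is that $0/1$ linear systems can encode exponentially different scales, see for instance [15].

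We make two contributions. First, we determine the worst case of Algorithm 1 of [1] up to a factor of four, using a convex three-node market, see Theorem 1. That construction uses the VCG-nearest rule and exponentially large numbers. Second, we remove both features for package auctions, at the price of a smaller exponent, see Theorem 2. This result also covers the forward auctions of [4, 5].

Section 2 recalls the mechanism and the algorithm. Sections 3 and 4 present the two constructions, and Section 5 works through a small instance. The longer proofs are in the appendices.

## 2 Mechanism Framework

We use the model of [1]. Each bidder $l\in L$ submits a nondecreasing bid function $b_l$ with $b_l(0)=0$. When only the bidders in $S\subseteq L$ take part, the cost of the operator is

$$
J(S)=\min_{x,y}\ \sum_{l\in S}b_l(x_l)+d(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\ge 0,\quad x_l=0\ \ \forall l\notin S .
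$$

Here $y$ and $d$ are the second stage variables and cost. The *winners* $W$ are the bidders with a positive allocation when $S=L$, and $n=|W|$. For a vector $u$ we write $u(K)=\sum_{l\in K}u_l$. We also write $z_+=\max\{z,0\}$.

### 2.1 Core constraint generation

For $K\subseteq W$, let

$$
f(K)=J(L\setminus K)-J(L).
$$

A winner $l$ is paid its bid plus a revealed utility $u_l$, and losers are paid nothing. The VCG utilities are $U_l=f(\{l\})$. By [1, Lemma 1], the core is

$$
\{u\in\mathbb R_+^W \mid u(K)\le f(K)\ \ \forall K\subseteq W\}.
$$

The *violation* of $K$ at $u$ is $u(K)-f(K)$.

**Algorithm 1 (CCG).** Set $u^0=U$. For $k=0,1,\dots$:

1. Find a set $K^k\subseteq W$ of largest violation at $u^k$. If this violation is not positive, return $u^k$. Otherwise, the constraint of $K^k$ is *generated*.
2. Let $F^{k+1}$ be the set of maximizers of $u(W)$ subject to $0\le u\le U$ and all constraints generated so far.
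3. Let $u^{k+1}$ be the point of $F^{k+1}$ nearest to $U$ in the Euclidean norm.

In [1], Step 1 is carried out by clearing the market with inflated bids, and the algorithm stops when $K^k=\emptyset$. That test cannot succeed while a constraint is violated, so our lower bounds apply to it as well.

A *variant* of Algorithm 1 replaces Step 3 by any rule that selects a point of $F^{k+1}$. No set is generated twice, and sets with at most one element are never generated. Hence every variant generates at most $2^n-n-1$ constraints.

### 2.2 Dominant weights

Both constructions use the following elementary fact. Weights $w$ on a finite ordered set $Z$ are *dominant* if $w_i>\sum_{j<i}w_j$ for every $i\in Z$.

**Lemma 1.** *Let $w$ be dominant.*

*(i) For each $i\in Z$, let $S_i\subseteq Z$ have least element $i$. If $a,a'\in\mathbb R^Z$ satisfy $a'(S_i)\ge a(S_i)$ for all $i$, then $w^\top a'\ge w^\top a$, with equality only if $a'=a$.*

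*(ii) Consider minimizing $w^\top a$ over $a\ge0$, subject to constraints $a(S)\ge\rho_S$ for a family of nonempty sets $S$. The unique minimizer is the* greedy point, *defined from the largest index downward by*

$$
a_i=\max\Big\{0,\ \max_{S:\,\min S=i}\big(\rho_S-a(S\setminus\{i\})\big)\Big\}.
$$

Appendix A contains the proof.

## 3 Generating a Quarter of All Core Constraints

Our main result matches the trivial upper bound up to a constant factor.

**Theorem 1.** *For every $n\ge3$ there is a DC power flow market with three nodes, equal susceptances, one line limit, $n$ winners and two losers, such that the following hold.*

*(i) All bids are increasing and convex, with at most three linear or quadratic pieces. Every number in the data is rational with $O(n)$ bits.*

*(ii) Algorithm 1, run in exact arithmetic, generates exactly $2^{n-2}$ constraints. Each is the unique most violated constraint in the iteration that generates it.*

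*(iii) Every generated constraint defines a facet of the core.*

We first describe the market, and then explain how the algorithm behaves on it.

### 3.1 The three-node market

Let

$$
m=n-2,\qquad N=2^m,\qquad \kappa=4N^2,\qquad \Lambda=8m^2N^2 .
$$

Let $I=\{0,\dots,m-1\}$ and $A=I\cup\{t\}$ be sets of bidders. Define

$$
\tau_i=2^i,\quad U_i=\Lambda(N-2^i)\quad(i\in I),\qquad\qquad \tau_t=1,\quad U_t=2\Lambda N+4N^2 .
$$

Lemma 2 will confirm that these $U_l$ are VCG utilities. Set $q_l=U_l-\kappa\tau_l$ for $l\in A$, and $Q=q(A)$. We have $\tau(A)=N$. Since $\tau_l\le N/2$, we also have

$$
U_l\ge4m^2N^3,\qquad q_l\ge 2N^3\qquad(l\in A).\tag{1}
$$

Finally, let

$$
\psi(z)=(z_+)^2+3N^2\,(z-N+1)_+ .
$$

This function is convex and nondecreasing. It is strictly convex and strictly increasing on $[0,N]$, with $\psi(N)=4N^2$. Its slope on $(-\infty,N]$ is at most $2N+3N^2\le\kappa$.

**Table 1: Bid profile of the three-node market**

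| Bidder | Node | Bid for quantity $x$ | Capacity |
|---|---|---|---|
| $s$ | 1 | $x$ | unlimited |
| $e_1$ | 1 | $(\kappa+2)x$ | unlimited |
| $e_2$ | 2 | $(\kappa+2)x+\psi(N-Q+x/2)$ | unlimited |
| $l\in A$ | 3 | $(\kappa+2)x+\kappa(x-\tau_l)_+$ | $q_l$ |

The bidders are listed in Table 1. The network is a triangle with equal susceptances, and a demand of $2Q$ is located at node 3. The line between nodes 1 and 3 has the limit $2Q/3$. If $X_j$ is the generation at node $j$, this line carries $(2X_1+X_2)/3$. The network constraints are therefore

$$
X_1+X_2+X_3=2Q,\qquad X_1\le X_3.\tag{2}
$$

**Lemma 2.** *The winners are $W=A\cup\{s\}$. Moreover,*

$$
f(K)=U(K)\ \ \text{for }K\subsetneq A,\qquad f(A)=U(A)+4N^2,
$$

$$
f(K\cup\{s\})=U(A)+\psi(\tau(K))\ \ \text{for }K\subseteq A .
$$

*In particular, the VCG utilities are $U_l$ for $l\in A$, and $U_s=U(A)$.*

The proof is given in Appendix B.

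### 3.2 The algorithm as a binary counter

The first generated constraint is that of $W$, and it stays tight afterwards. The constraint of $W\setminus S$, for nonempty $S\subseteq I$, then takes the covering form $u(S)\ge r(S)$. By Lemma 2,

$$
r(S)=f(W)-f(W\setminus S)=3N^2+\varphi(\tau(S)),\qquad\text{where }\varphi(z)=z(2N-z).\tag{3}
$$

After the first iteration, bidders $s$ and $t$ are far below their VCG utilities. Step 3 therefore gives as little as possible to the bidders in $I$, and it does so with dominant weights. As a result, each $u_i$ is either small or close to $3N^2$, and it acts as one bit.

The concavity of $\varphi$ makes the most violated set $S$ exactly the set of bidders with small utility. Adding its constraint lowers the binary number $\tau(S)$ by one. The algorithm thus counts down through all nonempty subsets of $I$. Appendix C proves these statements, and with them Theorem 1.

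By part (iii), none of the generated constraints is implied by the other core constraints. Consequently, the description of the core in [1, Lemma 1] also cannot be shortened by more than a factor of four on this network.

## 4 Making the Lower Bound Robust

In the market above, every violation after the first is at most $4N^2$. By (1), this is exponentially small relative to the VCG utilities, so a fixed relative tolerance would end the run early. A standard projection argument shows that this is unavoidable as long as the total utility stays constant.

**Proposition 1.** *In Algorithm 1, at most $n\|U\|^2/\varepsilon^2$ consecutive iterations can leave $u(W)$ unchanged while generating constraints with violation at least $\varepsilon$.*

*Proof.* In such an iteration we have $F^{k+1}\subseteq F^k$, where $F^0=\{U\}$, and $\|u^{k+1}-u^k\|\ge\varepsilon/\sqrt n$. Since $u^k$ is the projection of $U$ onto $F^k$,

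$$
\|u^{k+1}-U\|^2\ge\|u^k-U\|^2+\varepsilon^2/n .
$$

The left side never exceeds $\|U\|^2$. ∎

A robust example must therefore place the counter in the linear program of Step 2. We do so in a *package auction*. The operator needs one unit of each of finitely many goods. Each bidder offers one indivisible package at a price, and accepted packages must be disjoint. Uncovered goods are bought in the second stage at a fixed unit price.

The *value* $v_l$ of a bidder is the second stage cost of its package minus its price. The operator accepts disjoint packages of maximum total value. Hence $f$, and with it the run of the algorithm, is the same as in the forward auction with single-minded bids $v_l$.

**Theorem 2.** *For every $m\ge1$ there is a package auction with $49m+2$ bidders, $n=16m+1$ winners, and positive integer values at most $7200m$, that has the following property. Change each value by an arbitrary real number in $[-1,1]$. Then every variant of Algorithm 1, under any tie-breaking in Step 1, generates at least $2^m-1$ constraints. In each of its first $2^m-1$ iterations, the largest violation exceeds $\max_lU_l/61$.*

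To describe the auction, we say that two bidders *conflict* if their packages meet. Any conflict graph without isolated vertices is realized by creating one good for each edge. Let $\theta=120m$. A second stage price of $61\theta$ makes all bid prices below positive and of size $O(m^2)$.

**Winners.** There is a winner $\omega$. For each level $i=1,\dots,m$ there are four winners $z_i,\bar z_i,\bar z_i',\hat z_i$. We list these bidders as

$$
(\ell_0,\ell_1,\dots,\ell_{4m})=(\omega,\ z_m,\bar z_m,\bar z'_m,\hat z_m,\ \dots,\ z_1,\bar z_1,\bar z'_1,\hat z_1).
$$

They form a set $Z$, ordered by $\ell_0>\ell_1>\dots>\ell_{4m}$. For each $k=1,\dots,4m$ there are three further winners $\alpha_k,\beta_k,\gamma_k$. All winners have value $60\theta$, and no two of them conflict. Table 2 lists $15m$ *structural sets* of winners, in which $\gamma_{4m+1}$ is omitted.

**Table 2: Structural sets and their targets**

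| Type | Set $S$ | Target $\bar\rho_S$ |
|---|---|---|
| scaling | $\{\alpha_k,\gamma_k\}$ and $\{\beta_k,\gamma_k\}$ | $30\theta$ |
| scaling | $\{\alpha_k,\beta_k,\gamma_{k+1},\ell_k\}$ | $50\theta$ |
| inverting | $\{z_i,\bar z_i\}$ and $\{z_i,\bar z_i'\}$ | $4\theta$ |
| amplifying | $\{\bar z_i,\bar z_i',\hat z_i\}$ | $7.5\theta$ |

**Losers.** There are four kinds. Each conflicts with exactly the winners named.

- Each winner has a *rival* of value $\theta$, which conflicts with that winner.
- Each structural set $S$ has a loser of value $\bar\rho_S+\theta|S|$, which conflicts with the members of $S$.
- Each level $i$ has a *head* of value $3\theta$, which conflicts with $\omega$ and $z_i$.
- Each level $j$ has a *tail* of value $\theta+10$, which conflicts with $\omega$ and $\hat z_j$.

Any two losers conflict, unless both are tails, or they are head $i$ and tail $j$ with $j>i$.

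The scaling sets turn the unit objective into the dominant weights $2^{-k}$ on $Z$, without any large bid. The heads and tails combine into $2^m-1$ blocking coalitions. The inverting and amplifying sets make an old constraint slack once a higher bit has flipped. The analysis is in Appendix D.

We add three remarks. First, the bound holds with probability one under uniform noise of relative size $1/(7200m)$ on the values. Hence a smoothed analysis of the bids cannot give CCG a polynomial guarantee on all package auctions. Second, Step 1 takes polynomial time here. At most one loser other than a tail can be accepted, and the remaining conflict graph is a forest. Third, indivisibility is not essential. Replacing the feasible set by its convex hull, with linear bids, leaves every $J(S)$ unchanged.

## 5 Numerical Illustration

Consider the three-node market with $n=5$ winners, so that $N=8$. The VCG utilities are

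$$
(U_0,U_1,U_2,U_t,U_s)=(32256,\ 27648,\ 18432,\ 73984,\ 152320),
$$

and $f(W)=152576$. For $\tau(S)=1,\dots,7$, the requirements $r(S)$ are $207$, $220$, $231$, $240$, $247$, $252$ and $255$. Iteration $0$ generates $W$. Table 3 shows the remaining iterations, evaluated from the formulas of Appendix C.

**Table 3: Run of Algorithm 1 with five winners**

| $k$ | $(u_2,u_1,u_0)$ | $S$ with $K^k=W\setminus S$ | Violation |
|---|---|---|---|
| 1 | $(0,0,0)$ | $\{2,1,0\}$ | 255 |
| 2 | $(0,0,255)$ | $\{2,1\}$ | 252 |
| 3 | $(0,252,3)$ | $\{2,0\}$ | 244 |
| 4 | $(0,252,247)$ | $\{2\}$ | 240 |
| 5 | $(240,12,7)$ | $\{1,0\}$ | 212 |
| 6 | $(240,12,219)$ | $\{1\}$ | 208 |
| 7 | $(240,220,11)$ | $\{0\}$ | 196 |
| 8 | $(240,220,207)$ | stop | 0 |

At $k=5$, raising $u_2$ nearly satisfies all earlier covering constraints. The two lower utilities fall back, and the work done on them has to be repeated.

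## 6 Conclusion

In the worst case, the algorithm of [1] generates between $2^{n-2}$ and $2^n-n-1$ constraints, and the lower bound is attained with convex bids on three nodes. For package auctions, an exponential bound remains under small bids, perturbations, a fixed tolerance, and any selection rule in Step 3.

We have not determined the exact constant between $1/4$ and $1$, or whether a robust example exists on a network of fixed size. Methods that generate several constraints per iteration, such as those of [7], are also outside the scope of our results.

## Appendix A: Proof of Lemma 1

(i) Define multipliers in increasing order of $i$ by

$$
y_i=w_i-\sum_{j<i:\ i\in S_j}y_j .
$$

Dominance and induction give $0<y_i\le w_i$. By construction $w=\sum_iy_i\mathbf 1_{S_i}$, and so

$$
w^\top(a'-a)=\sum_iy_i\big(a'(S_i)-a(S_i)\big)\ge0 .
$$

Equality forces $a'(S_i)=a(S_i)$ for all $i$. This system is triangular, so $a'=a$.

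(ii) The greedy point $a$ is feasible. If $a_i=0$, take $S_i=\{i\}$. Otherwise, take a tight constraint with least element $i$. Part (i) then applies to every feasible $a'$. ∎

## Appendix B: Proof of Lemma 2

By the balance equation in (2), the total bid cost is

$$
2Q(\kappa+2)-(\kappa+1)x_s+\kappa\sum_{l\in A}(x_l-\tau_l)_++\psi(N-Q+X_2/2).
$$

Fix the allocation at node 3, so that $X_3\le Q$. Then (2) gives $x_s\le X_3$ and $X_2\ge2(Q-X_3)$. It is therefore optimal to take $X_1=X_3$, supplied by $s$ if it is present and by $e_1$ otherwise. Up to the constant $2Q(\kappa+2)$, the cost becomes

$$
-(\kappa+1)X_3\,\mathbf 1[s\text{ is present}]+\kappa\sum_{l\in A}(x_l-\tau_l)_++\psi(N-X_3).\tag{4}
$$

Remove the bidders in $K\subseteq A$, and let $R=A\setminus K$.

Suppose that $s$ is present. Then (4) is strictly decreasing in every $x_l$, so $x_l=q_l$ for $l\in R$. Since $(\kappa+1)q_l-\kappa(q_l-\tau_l)=U_l$, the minimum is

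$$
-U(R)+\psi(N-q(R)).
$$

By (1), the last term vanishes if $R\ne\emptyset$. It equals $4N^2$ if $R=\emptyset$. For $K=\emptyset$, the minimum is $-U(A)$, and it is attained only at $x_s=X_3=Q$. Thus $W=A\cup\{s\}$, and the formulas for $f(K)$ follow.

Suppose that $s$ is absent, and let $\xi=\sum_{l\in R}(x_l-\tau_l)_+$. Then $X_3\le\tau(R)+\xi$. The slope bound on $\psi$ gives

$$
\psi(N-X_3)\ge\psi(\tau(K)-\xi)\ge\psi(\tau(K))-\kappa\xi .
$$

Hence (4) is at least $\psi(\tau(K))$, with equality when $x_l=\tau_l$ for $l\in R$. This gives $f(K\cup\{s\})=U(A)+\psi(\tau(K))$. ∎

## Appendix C: Proof of Theorem 1

We begin with the states of the counter. For $H\subseteq I$, let

$$
\mathcal S(H)=\{S\subseteq I\mid\tau(S)>\tau(H)\}.
$$

**Lemma 3.** *For every $H\subseteq I$ there is a vector $a\in[0,4N^2]^I$ with the following properties.*

*(a) We have $a(S)\ge r(S)$ for all $S\in\mathcal S(H)$.*

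*(b) For each $i\in I$, either $a_i=0$, or $a(S)=r(S)$ for some $S\in\mathcal S(H)$ with $\min S=i$.*

*(c) If $H\neq\emptyset$, then $H$ is the unique maximizer of $r(S)-a(S)$ over nonempty $S\subseteq I$, and the maximum is positive.*

*Proof.* On $[0,N]$, the function $\varphi$ is increasing and strictly concave, with values in $[0,N^2]$. Write $\Delta(p,z)=\varphi(p+z)-\varphi(p)$. By concavity, $\Delta$ is nonincreasing in $p$ and subadditive in $z\ge0$.

For $j\in I\setminus H$, let

$$
P_j=\{j\}\cup\{i\in H\mid i>j\},\qquad p_j=\tau(P_j).
$$

Comparing binary expansions shows that $p_j>\tau(H)$, and that $p_{j'}\le p_j$ whenever $j'\le j$.

We define $a$ first on $H$ and then on its complement.

- For $i\in H$, let $j$ be the least index in $I\setminus H$ above $i$, and set $a_i=\Delta(p_j,2^i)$. If there is no such index, set $a_i=0$.
- For $j\notin H$, set $a_j=r(P_j)-a(P_j\setminus\{j\})$.

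In the first case $\tau(H)<p_j<p_j+2^i<N$, so concavity gives

$$
0\le a_i\le2^i\varphi'(\tau(H))\qquad(i\in H).\tag{5}
$$

It follows that $a(H)\le2\tau(H)(N-\tau(H))\le N^2/2$. Together with (3), this yields

$$
\tfrac52N^2\le a_j\le4N^2\qquad(j\notin H).\tag{6}
$$

For (b), take $S=P_j$ for an index $j\notin H$. For $i\in H$ with $a_i\neq0$, take $S=P_j\cup\{i\}$, where $j$ is the index used to define $a_i$.

For (a), let $S\in\mathcal S(H)$, and let $j$ be the largest index at which $S$ and $H$ differ. Then $j\in S\setminus H$, and $S=P_j\cup T$ with $T\subseteq\{0,\dots,j-1\}$. We claim that $a_i\ge\Delta(p_j,2^i)$ for every $i\in T$. For $i\notin H$, this follows from (6). For $i\in H$, it holds because $a_i=\Delta(p_{j'},2^i)$ for some $j'\le j$. Therefore

$$
a(S)\ge r(P_j)+\sum_{i\in T}\Delta(p_j,2^i)\ge r(P_j)+\Delta(p_j,\tau(T))=r(S).
$$

For (c), note that $r(H)-a(H)\ge\frac52N^2$. If $S\not\subseteq H$, then (6) gives $r(S)-a(S)\le\frac32N^2$. If $\emptyset\neq S\subsetneq H$, then (5) and strict concavity give

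$$
a(H)-a(S)\le\big(\tau(H)-\tau(S)\big)\varphi'(\tau(H))<r(H)-r(S).\qquad∎
$$

*Proof of Theorem 1.* Part (i) can be read off the construction. We prove (ii) in four steps, and then (iii).

**First iteration.** At $u^0=U$, no set without $s$ is violated, by Lemma 2. For $K\subseteq A$, the violation of $K\cup\{s\}$ is $U(K)-\psi(\tau(K))$. It is zero for $K=\emptyset$. It increases strictly whenever an element is added to $K$, since $U_l>4N^2=\psi(N)$. Hence $W$ is violated, and it is the unique most violated set.

**Candidate iterates.** Given $H\subseteq I$, take $a$ from Lemma 3 and let $\eta=\Lambda N+a(I)/2$. Define $u^H$ by

$$
u^H_i=a_i\ \ (i\in I),\qquad u^H_s=U_s-\eta,\qquad u^H_t=U_t-\eta .
$$

Then $u^H(W)=U_s+4N^2=f(W)$. Since $a(I)\le4mN^2$ and $U_s\ge U_t$,

$$
u^H_s\ge u^H_t=\Lambda N+4N^2-a(I)/2>4N^2.\tag{7}
$$

Together with (1), this shows that $0\le u^H\le U$.

Say that the algorithm is in *state $H$* if the generated sets are exactly $W$ and the sets $W\setminus S$ with $S\in\mathcal S(H)$. After the first iteration, it is in state $I$.

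**In state $H$, the iterate is $u^H$.** By Lemma 3(a), the point $u^H$ is feasible in Step 2. Its total is $f(W)$, so it is optimal. Every optimal point $u$ therefore satisfies $u(W)=f(W)$, and hence $u(S)\ge r(S)$ for all $S\in\mathcal S(H)$.

The vector $w=u^H-U+\eta\mathbf 1$ vanishes at $s$ and $t$. For $i\in I$,

$$
w_i=\Lambda2^i+a_i+a(I)/2\in\big[\Lambda2^i,\ \Lambda2^i+6mN^2\big].
$$

These weights are dominant on $I$, because

$$
\sum_{j<i}w_j\le\Lambda(2^i-1)+6m^2N^2<\Lambda2^i .
$$

Apply Lemma 1(i) with the sets from Lemma 3(b), taking $S_i=\{i\}$ when $a_i=0$. Since $u(W)=u^H(W)$, we obtain for every optimal $u$ that

$$
(u^H-U)^\top(u-u^H)=\sum_{i\in I}w_i(u_i-a_i)\ge0 .
$$

This inequality characterizes $u^H$ as the projection of $U$ onto the optimal set. So Step 3 selects $u^H$.

**Transition.** We evaluate all violations at $u^H$.

- If $s\notin K$, then $u^H(K)\le U(K)\le f(K)$.
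- If $s\in K$ and $t\notin K$, then (7) gives $u^H(K)\le f(W)-u^H_t<U_s\le f(K)$.
- If $K=W$, the violation is zero.
- If $K=W\setminus S$ with $\emptyset\ne S\subseteq I$, the violation is $r(S)-a(S)$.

If $H\neq\emptyset$, Lemma 3(c) shows that $W\setminus H$ is the unique most violated set. The algorithm then moves to the state $H'$ with $\tau(H')=\tau(H)-1$. If $H=\emptyset$, Lemma 3(a) shows that nothing is violated, and the algorithm stops. It has generated $1+(N-1)=2^{n-2}$ constraints, which proves (ii).

**Facets.** Every generated set has the form $K\cup\{s\}$ with $t\in K\subseteq A$. Let $z=\tau(K)$, and let $\mu\in(0,\kappa]$ be the left derivative of $\psi$ at $z$. Define

$$
u_l=\mu\tau_l\ \ (l\in K),\qquad u_l=0\ \ (l\in A\setminus K),\qquad u_s=U_s+\psi(z)-\mu z .
$$

Then $u_s\ge U_s-\kappa N=Q>0$. Also $u_l<U_l$ for all $l\in A$, so the constraint of every nonempty set without $s$ is slack. For $K'\subseteq A$, the violation of $K'\cup\{s\}$ is

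$$
\psi(z)+\mu\big(\tau(K\cap K')-z\big)-\psi(\tau(K'))\ \le\ \psi(\tau(K\cap K'))-\psi(\tau(K'))\ \le\ 0 .
$$

The first inequality is strict unless $K\subseteq K'$, and the second is strict unless $K'\subseteq K$. For $K'=K$ the violation is zero. Raising $u_s$ slightly thus violates the constraint of $K\cup\{s\}$ and no other, so this constraint is irredundant. The core is full-dimensional, since $f$ is positive on nonempty sets. Hence the constraint defines a facet. ∎

## Appendix D: Proof of Theorem 2

Fix the perturbed values $v$. Let $W$ be the set of bidders called winners in the construction, and let $\lambda_l$ be the value of the rival of $l\in W$. For a conflict-free set $E$ of losers, let $\Gamma(E)$ be the set of winners that conflict with some member of $E$, and define

$$
\rho(E)=v(E)-\lambda(\Gamma(E)).
$$

There are four cases.

1. If $E$ is empty or consists of a rival, then $\rho(E)=0$.
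2. If $E$ is a nonempty set of tails, then $\rho(E)\le12m-(\theta-1)<0$.
3. If $E$ consists of the loser of a structural set $S$, then $\Gamma(E)=S$. The number $\rho_S:=\rho(E)$ is within $5$ of $\bar\rho_S$.
4. Otherwise, there is a nonempty $H\subseteq\{1,\dots,m\}$ such that $E$ consists of head $i=\min H$ and the tails $j\in H\setminus\{i\}$.

In the last case, we write

$$
S_H=\Gamma(E)=\{\omega,z_i\}\cup\{\hat z_j\mid j\in H\setminus\{i\}\},\qquad \rho_H=\rho(E)=\sigma_i+\sum_{j\in H\setminus\{i\}}\varepsilon_j .
$$

Here $\sigma_i\in[\theta-3,\theta+3]$ is the value of head $i$ minus $\lambda_\omega+\lambda_{z_i}$. Similarly, $\varepsilon_j\in[8,12]$ is the value of tail $j$ minus $\lambda_{\hat z_j}$. Consequently,

$$
\theta-3\le\rho_H\le1.1\theta,\qquad\text{and}\qquad\rho_G<\rho_H\ \text{ for }\emptyset\ne G\subsetneq H.\tag{8}
$$

For the second claim, $H$ uses every tail of $G$ and at least one more. This adds at least $8$, while changing the head loses at most $6$. In all four cases, $\rho(E)\le51\theta$.

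We use the variables $\delta=U-u$. The inequalities $\delta(S)\ge\rho_S$ are called *structural constraints*, and the inequalities $\delta(S_H)\ge\rho_H$ are called *counting constraints*. The first lemma reduces the algorithm to these two families.

**Lemma 4.** *The set of winners is $W$, and $U_l=v_l-\lambda_l\in[59\theta-2,59\theta+2]$. Every iterate of a variant minimizes $\delta(W)$ over $\delta\ge0$ subject to the generated constraints. If a structural or counting constraint is violated, then Step 1 generates a most violated one among them. Otherwise, the algorithm stops.*

*Proof.* Put $U'=v-\lambda$ on $W$. Accepting a nonempty set $E$ in place of $\Gamma(E)$ loses the value $U'(\Gamma(E))-\rho(E)>0$. So $W$ is the unique optimal allocation, and

$$
f(K)=\min_E\ \big\{U'(\Gamma(E))-\rho(E)+v(K\setminus\Gamma(E))\big\}.
$$

Take $K=\{l\}$. The rival of $l$ gives $U_l'$. The empty set and the other rivals give at least $v_l$. Every other $E$ has $|\Gamma(E)|\ge2$, and gives at least $67\theta-4$. Hence $U=U'$.

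Rearranging the formula for $f$ gives

$$
u(K)-f(K)=\max_E\ \big\{\rho(E)-\delta(\Gamma(E))-u(\Gamma(E)\setminus K)-(v-u)(K\setminus\Gamma(E))\big\}.
$$

Suppose that the current iterate has all coordinates positive, as $u^0$ does. Since $u\le U<v$, a pair $(K,E)$ can maximize the expression in braces only if $K=\Gamma(E)$. The core constraint of $K$ then reads $\delta(\Gamma(E))\ge\rho(E)$. It can be violated only in cases 3 and 4. This proves the claim about Step 1 at this iterate.

All generated constraints thus have right-hand sides at most $51\theta$. Truncating a coordinate of $\delta$ at $51\theta$ preserves them. So every minimizer of $\delta(W)$ has $\delta_l\le51\theta<U_l$ for all $l$, whether or not the bound $\delta\le U$ is imposed. That bound can therefore be dropped in Step 2, and the next iterate is again positive. The lemma follows by induction. ∎

The second lemma describes the effect of the scaling sets.

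**Lemma 5.** *Consider minimizing $\delta(W)$ over $\delta\ge0$, subject to*

- *all scaling constraints, with any right-hand sides within $3\theta$ of their targets, and*
- *any covering constraints on nonempty subsets of $Z$, with right-hand sides at most $8\theta$.*

*Every minimizer agrees on $Z$ with the greedy point of the second family.*

*Proof.* Put $\delta_{\gamma_{4m+1}}=0$. Comparing coefficients verifies the identity

$$
\delta(W)=\sum_{k=0}^{4m}2^{-k}\delta_{\ell_k}+\sum_{k=1}^{4m}\Big[2^{-k}(\delta_{\alpha_k}+\delta_{\gamma_k})+2^{-k}(\delta_{\beta_k}+\delta_{\gamma_k})+(1-2^{-k})(\delta_{\alpha_k}+\delta_{\beta_k}+\delta_{\gamma_{k+1}}+\delta_{\ell_k})\Big].
$$

The weights in the first sum are dominant on $Z$. By Lemma 1(ii), the greedy point is the unique minimizer of that sum under the second family. The second sum is a positive combination of the left sides of the scaling constraints. It therefore suffices to extend the greedy point to a nonnegative vector for which all scaling constraints are tight.

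The greedy coordinates lie in $[0,8\theta]$. Let $\rho_k,\rho'_k,\rho''_k$ be the three right-hand sides for index $k$, in the order of Table 2. For $k=4m,\dots,1$, set

$$
\delta_{\gamma_k}=\tfrac12\big(\rho_k+\rho'_k-\rho''_k+\delta_{\ell_k}+\delta_{\gamma_{k+1}}\big),\qquad\delta_{\alpha_k}=\rho_k-\delta_{\gamma_k},\qquad\delta_{\beta_k}=\rho'_k-\delta_{\gamma_k}.
$$

This makes all three constraints tight. Since $\rho_k+\rho'_k-\rho''_k\in[\theta,19\theta]$, induction gives $\delta_{\gamma_k}\in[0,27\theta]$. Since $\rho_k,\rho_k'\ge27\theta$, the other two coordinates are nonnegative. ∎

*Proof of Theorem 2.* For sets of levels, write $G\succ H$ if $\sum_{i\in G}2^i>\sum_{i\in H}2^i$. Say that the algorithm is in *state $H$* if the counting constraints generated so far are exactly those with $G\succ H$. Any structural constraints may have been generated in addition. The initial state is $\{1,\dots,m\}$.

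We prove the following claim. *In a state $H\ne\emptyset$, the largest violation is at least $\theta-3$, and the generated constraint is either structural or the counting constraint of $H$.*

Let $\delta$ be the current iterate. If some structural constraint is violated by more than $1.1\theta$, the claim follows from (8) and Lemma 4. Assume from now on that none is.

**The iterate is greedy.** Enlarge the current linear program by every scaling or inverting constraint that has not been generated, with its right-hand side lowered by $2\theta$. By our assumption, $\delta$ satisfies the added constraints strictly, so it is still optimal. Since $2\theta+5\le3\theta$, Lemma 5 applies. Thus $\delta$ agrees on $Z$ with the greedy point of the enlarged program.

The least elements of the constraints on $Z$ are as follows: $z_{\min G}$ for the counting constraint of $G$, then $\bar z_i$ or $\bar z_i'$ for an inverting constraint, and $\hat z_i$ for an amplifying constraint. In particular, $\delta_\omega=0$ and $\delta_{z_i}\le1.1\theta$.

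**Amplification.** Every inverting constraint of the enlarged program has a right-hand side of at least $2\theta-5>1.1\theta$. The greedy rule therefore makes it tight. The added constraints are slack, so all inverting constraints have in fact been generated, and they are tight with their true right-hand sides. Substituting them, the amplifying constraint of level $i$ reads

$$
\delta_{\hat z_i}\ge2\delta_{z_i}-\theta/2+\zeta_i,\qquad\text{for some }|\zeta_i|\le15 .
$$

If $\delta_{z_i}=0$, the right side is negative, and the greedy rule gives $\delta_{\hat z_i}=0$.

If $\delta_{z_i}\ge\theta-3$, the right side is at least $1.5\theta-21>1.1\theta$. The constraint must then have been generated. Otherwise the greedy rule would give $\delta_{\hat z_i}=0$, and the violation would exceed $1.1\theta$. In summary,

$$
\delta_{z_i}=0\ \Rightarrow\ \delta_{\hat z_i}=0,\qquad\qquad\delta_{z_i}\ge\theta-3\ \Rightarrow\ \delta_{\hat z_i}>1.1\theta.\tag{9}
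$$

**The iterate encodes $H$.** We show by downward induction on $i$ that

$$
\delta_{z_i}=0\ \text{ for }i\in H,\qquad\qquad\delta_{z_i}\ge\theta-3\ \text{ for }i\notin H.\tag{10}
$$

Let $i\in H$, and consider any $G\succ H$ with $\min G=i$. The largest level $j$ at which $G$ and $H$ differ belongs to $G\setminus H$, so $j>i$ and $\hat z_j\in S_G$. By induction and (9), we have $\delta_{\hat z_j}>1.1\theta\ge\rho_G$. Hence no generated constraint requires anything of $z_i$ in the greedy rule, and $\delta_{z_i}=0$.

Let $i\notin H$. The set $G=\{i\}\cup\{j\in H\mid j>i\}$ satisfies $G\succ H$, so its constraint has been generated. By induction and (9), $\delta$ vanishes on $S_G\setminus\{z_i\}$. Hence $\delta_{z_i}\ge\rho_G\ge\theta-3$. This proves (10).

**The next constraint.** By (9) and (10), the counting constraint of a nonempty $G\subseteq H$ has violation exactly $\rho_G$. If $G\not\subseteq H$, its violation is at most $1.1\theta-(\theta-3)<\theta-3$. By (8), the constraint of $H$ is the unique most violated counting constraint, and its violation is at least $\theta-3$. The claim now follows from Lemma 4.

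By the claim, each iteration either keeps the state or replaces it by its immediate predecessor in the order $\succ$. The algorithm cannot stop in a nonempty state. It therefore spends at least $2^m-1$ iterations in nonempty states, starting with the first iteration. In each of them, since $\theta\ge120$, the largest violation is at least

$$
\theta-3>\frac{59\theta+2}{61}\ge\frac{\max_lU_l}{61}.\qquad∎
$$
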